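\documentclass[reqno,11pt]{amsart}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathscr F}
\newcommand{\G}{\mathscr G}
\newcommand{\J}{\mathscr J}
\newcommand{\He}{\mathsf H}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Poi}{\operatorname{Poisson}}
\newcommand{\Bin}{\operatorname{Bin}}

\title[Inference from total counts beyond the ergodic regime]{Inference for partially observed branching processes\\ beyond the ergodic regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

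\begin{document}

\begin{abstract}
A population of juveniles and adults evolves as a branching process with immigration, and only its total size is recorded. Baldassarri, Mandjes and Wang proved that a moment estimator is asymptotically normal, assuming stability, parametric offspring and immigration laws, and an invertible moment map. We remove all three assumptions, provided that an adult can have more than one child. An explicit estimator of the survival probability $p$ and the offspring mean is asymptotically normal in the subcritical regime, and mixed normal in the critical and supercritical regimes, always at rate $\sqrt N$. For the critical Poisson model with immigration mean $\lambda$ and $\gamma=p\lambda<1/2$, we show that the optimal error for $\lambda$ is $N^{-\max\{(1-4\gamma)/2,\,(1-2\gamma)/3\}}$ up to logarithmic factors. In particular, aggregation creates a phase transition at $\gamma=1/8$.
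\end{abstract}

\maketitle

\section{Introduction}

We study a population that consists, in generation $n$, of $X_n$ \emph{juveniles} and $Y_n$ \emph{adults}. A juvenile becomes an adult with probability $p$, an adult is replaced by $\nu$ juveniles on average, and on average $\lambda$ juveniles immigrate per generation. The task is to estimate $\bs\theta=(p,\lambda,\nu)$ from the totals
\[Z_n:=X_n+Y_n,\qquad n=0,\dots,N.\]
Baldassarri, Mandjes and Wang \cite[Theorem 3.1]{BMW} match three stationary moments and obtain an asymptotically normal estimator. Besides finite fourth moments, they assume that $\varrho:=p\nu<1$, that the offspring and immigration laws lie in known one-parameter families, and that the moment map is invertible. They list inference for $\varrho\ge1$ as a problem for future work.

Our approach uses conditional moments in place of stationary ones. A certain quadratic expression in four consecutive totals has a conditional mean that is an affine function of $Y_n$ alone. It can therefore stand in for the hidden number of adults in a linear regression, whatever the two laws and the value of $\varrho$.

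\medskip

There are two main results. Theorem \ref{thm:main} keeps the fourth moments and replaces the other assumptions of \cite{BMW} by the requirement that an adult can have at least two children. This is automatic for $\varrho\ge1$, and for $\varrho<1$ it cannot simply be omitted. If $\varrho<1$, our estimator of $\bs\theta$ is asymptotically normal. If $\varrho\ge1$, the estimators of $p$ and $\nu$ are asymptotically mixed normal at rate $\sqrt N$, and studentization gives a standard normal limit. The user does not need to know the regime.

Theorem \ref{thm:rates} concerns the best possible accuracy for Poisson offspring and immigration. If $\varrho>1$, the rate $\sqrt N$ for $p$ cannot be improved and $\lambda$ cannot be estimated consistently. If $\varrho=1$ and $\gamma:=p\lambda$, the optimal error for $\lambda$ is $N^{-\kappa(\gamma)}$ up to logarithmic factors, where
\begin{equation}\label{kappa}
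\kappa(\gamma):=\begin{cases}(1-4\gamma)/2,&0<\gamma\le1/8,\\ (1-2\gamma)/3,&1/8\le\gamma\le1/2,\\ 0,&\gamma\ge1/2.\end{cases}
\end{equation}
For $\gamma<1/2$ we also estimate $p$ with error $N^{-1+2\gamma/3}$, again up to logarithms, which is much smaller than $N^{-1/2}$.

\medskip

For a fully observed single-type process, estimation across the three regimes goes back to Wei and Winnicki \cite{WW89,WW90}. We use their weighted least squares estimator as a first stage, and the impossibility of estimating $\lambda$ for $\varrho>1$ is a version of one of their results. Extracting information from squared residuals at rate $\sqrt N$ is an idea of Heyde \cite{Hey} and Winnicki \cite{Win}. Lu \cite{Lu} recently obtained the limit laws of the immigration estimator in the critical recurrent case. If the adults of our Poisson model were observed, that work would give the error $N^{-(1-2\gamma)/2}$ for $\gamma<1/2$. Comparison with \eqref{kappa} shows that aggregation costs a power of $N$.

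Critical two-type processes with both types observed are treated in \cite{KP}. Other partial observation schemes appear in \cite{BSM,LDG}, and \cite{HMW} applies stationary moments to a network of subcritical processes closely related to the present one. We also borrow two general devices: instrumental variables (see \cite{Han}), and the averaging of noisy observations over blocks (see \cite{JLM}).

\medskip

Section \ref{sec:mod} defines the model and the estimator. Section \ref{sec:norm} proves the limit theorem, Section \ref{sec:ext} treats optimal rates, and Section \ref{sec:disc} lists what remains open. The appendix contains three lemmas on Hellinger distances.

\section{Model and estimator}\label{sec:mod}

\subsection{Model description, observation scheme}
Starting from a fixed state, $\bs V_n:=(X_n,Y_n)^\top$ evolves by
\[X_{n+1}=I_n+\sum_{i=1}^{Y_n}G_{n,i},\qquad Y_{n+1}\sim\Bin(X_n,p).\]
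Here the $I_n$ and $G_{n,i}$ are copies of $\mathbb N_0$-valued variables $I$ and $G$ with means $\lambda$ and $\nu$, and all immigration, offspring and survival variables are independent. The laws of $I$ and $G$ are unknown. We assume throughout that
\begin{equation}\tag{B}\label{B}
0<p<1,\qquad\lambda>0,\qquad g:=\E[G(G-1)]>0,\qquad\E[I^4]+\E[G^4]<\infty.
\end{equation}
Let $\F_n:=\sigma(\bs V_0,\dots,\bs V_n)$. Then
\[\bs V_{n+1}=\binom{\lambda}{0}+D\bs V_n+\bs\Delta_{n+1},\qquad D:=\begin{pmatrix}0&\nu\\p&0\end{pmatrix},\qquad\bs\Delta_n=\binom{\xi_n}{\eta_n}.\]
Given $\F_n$, the variables $\xi_{n+1}$ and $\eta_{n+1}$ are independent and centered, with variances $\Var I+Y_n\Var G$ and $p(1-p)X_n$. Writing $C$ for constants that may change from line to line, we have for each fixed $j\ge1$
\begin{equation}\label{mom}
\E[|\bs\Delta_{n+j}|^4\mid\F_n]\le C(1+Z_n)^2,\qquad\E[Z_{n+j}^4\mid\F_n]\le C(1+Z_n)^4.
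\end{equation}

The two \emph{lineages} $(X_0,Y_1,X_2,\dots)$ and $(Y_0,X_1,Y_2,\dots)$ are built from disjoint sets of variables. Hence $(X_{2k})$ and $(Y_{2k})$ are independent Galton--Watson processes with immigration. Each has a non-degenerate offspring law with mean $\varrho=p\nu$.

\subsection{Estimator}
The construction has three steps. Unless indicated otherwise, sums run over $2\le n\le N-2$. An estimator whose definition fails, for instance because a matrix is singular, is set to zero.

(a) \emph{The growth rate.} With $\mu:=\lambda(1+p)$, two steps of the recursion give
\begin{equation}\label{AR}
Z_{n+2}=\mu+\varrho Z_n+\eps_{n+2},\qquad\eps_{n+2}:=\xi_{n+2}+\eta_{n+2}+p\xi_{n+1}+\nu\eta_{n+1}.
\end{equation}
Following \cite{WW90}, define $(\hat\varrho,\hat\mu)$ by the linear equations
\begin{equation}\label{WLS}
\sum\hat\eps_{n+2}=\sum\frac{\hat\eps_{n+2}}{1+Z_n}=0,\qquad\hat\eps_{n+2}:=Z_{n+2}-\hat\mu-\hat\varrho Z_n.
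\end{equation}

(b) \emph{A proxy for the adults.} Put
\[Q_n:=\eps_{n+2}\,\eps_{n+1}+\varrho(Z_{n+1}-Z_n),\]
and define $\hat Q_n$ in the same way from $\hat\eps$ and $\hat\varrho$. We have
\begin{align*}
\E[\eps_{n+2}\eps_{n+1}\mid\F_n]&=p(\Var I+Y_n\Var G)+\varrho(1-p)X_n,\\
\E[Z_{n+1}-Z_n\mid\F_n]&=\lambda-(1-p)X_n+(\nu-1)Y_n.
\end{align*}
The juveniles cancel, leaving
\begin{equation}\label{proxy}
\E[Q_n\mid\F_n]=q_0+pg\,Y_n,\qquad q_0:=p\Var I+\varrho\lambda.
\end{equation}
On the other hand,
\begin{equation}\label{one}
Z_{n+1}=\lambda+pZ_n+(\nu-p)Y_n+\xi_{n+1}+\eta_{n+1}.
\end{equation}
With $\beta:=(\nu-p)/(pg)$ and $\alpha:=\lambda-\beta q_0$, we arrive at the regression
\begin{equation}\label{reg}
Z_{n+1}=pZ_n+\beta Q_n+\alpha+u_n,\qquad\E[u_n\mid\F_n]=0,
\end{equation}
whose error is the $\F_{n+2}$-measurable variable
\begin{equation}\label{u}
u_n=(1-\beta\varrho)(\xi_{n+1}+\eta_{n+1})-\beta\big(\eps_{n+2}\eps_{n+1}-\E[\eps_{n+2}\eps_{n+1}\mid\F_n]\big).
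\end{equation}

(c) \emph{The moment equations.} Let $\bs Z_n:=(Z_{n-2},Z_{n-1},Z_n)$ and $K_n:=N+Z_{n-1}+Z_{n-2}$. We choose regressors and instruments as follows:
\begin{align}
\hat{\bs x}_n&:=(Z_n,\hat Q_n,1)^\top,&\bs w_n&:=\frac1N\sum_k1\{\bs Z_k=\bs Z_n\}\,\hat{\bs x}_k,&&\text{if }\textstyle\sum Z_n\le N^{3/2};\label{w1}\\
\hat{\bs x}_n&:=(Z_n,\hat Q_n)^\top,&\bs w_n&:=K_n^{-2}(Z_{n-1},Z_{n-2})^\top,&&\text{otherwise}.\label{w2}
\end{align}
Put $\hat A:=N^{-1}\sum\bs w_n\hat{\bs x}_n^\top$ and $\hat{\bs b}:=\hat A^{-1}N^{-1}\sum\bs w_nZ_{n+1}$, and let $\hat p$ be the first entry of $\hat{\bs b}$. The estimator is
\[\hat{\bs\theta}_N=(\hat p,\hat\lambda,\hat\nu):=\big(\hat p,\ \hat\mu/(1+\hat p),\ \hat\varrho/\hat p\big).\]
For studentization, set $\hat{\bs\psi}_n:=\bs w_n(Z_{n+1}-\hat{\bs x}_n^\top\hat{\bs b})$ and
\[\hat\Gamma:=\frac1N\sum_{|n-k|\le1}\hat{\bs\psi}_n\hat{\bs\psi}_k^\top,\qquad\hat\varsigma^2:=(\hat A^{-1}\hat\Gamma\hat A^{-\top})_{11}.\]

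Let $i_0$ be the smallest possible value of $I$. The state $(i_0,0)$ can be reached in two steps from any state, and in one step from itself. For $\varrho<1$, Foster's criterion and \eqref{AR} therefore show that $(\bs V_n)$ is ergodic, and \eqref{AR} also shows that the stationary law has finite second moments. The next lemma takes the place of the invertibility assumption in \cite{BMW}.

\begin{lemma}[Identifiability]\label{lem:id}
Assume \eqref{B} and $\varrho<1$. In stationarity, $Z_n$ is not constant, and $\E[Y_n\mid\bs Z_n]$ is not an affine function of $Z_n$.
\end{lemma}

\begin{proof}
Since $X_n\ge i_0$, the event $Z_n=i_0$ coincides with $\bs V_n=(i_0,0)^\top$. It has positive probability, while $\E Y_n>0$. So $Z_n$ is not constant, and an affine representation must have the form $\E[Y_n\mid\bs Z_n]=a(Z_n-i_0)$ with $a>0$. Suppose that this holds. If $i_0=0$, it is contradicted on the event $\{Z_{n-1}=0,Z_n>0\}$, where $Y_n=0$.

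Let $i_0\ge1$ and consider the event $\{Z_{n-2}=i_0,Z_{n-1}=i_0+1\}$. On it, $\bs V_{n-1}$ is $(i_0,1)^\top$ or $(i_0+1,0)^\top$, the former with positive probability. As $Y_n\le i_0+1$, the variable $Z_n$ must be bounded on this event. Thus $I$ and $G$ have finite largest values $i_1$ and $g_1$, and $g_1\ge2$. The further event $Z_n=i_0+i_1+g_1$ has positive probability and forces $\bs V_{n-1}=(i_0,1)^\top$ and $Y_n=i_0$. Hence $i_0=a(i_1+g_1)$. But $\{Z_{n-1}=i_0,Z_n=i_0+i_1\}$ also has positive probability and forces $Y_n=i_0$. This gives $i_0=ai_1$, a contradiction.
\end{proof}

\begin{remark}
Without $g>0$, the parameters need not be identifiable. Let $G$ and $I-1$ be Bernoulli with mean $p'$. Then $X_{n+1}-1\sim\Bin(1+Y_n,p')$ and $Y_{n+1}\sim\Bin(1+(X_n-1),p)$. Interchanging $p$ and $p'$ interchanges $X_n-1$ and $Y_n$, so it preserves the stationary law of the process $(Z_n)$.
\end{remark}

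\section{Asymptotic normality}\label{sec:norm}

\subsection{Main result}
We write $\Rightarrow$ for convergence in distribution as $N\to\infty$.

\begin{theorem}[Asymptotic normality in all regimes]\label{thm:main}
Assume \eqref{B}.
\begin{enumerate}
\item[(i)] If $\varrho<1$, then $\sqrt N(\hat{\bs\theta}_N-\bs\theta)$ converges in distribution, from a fixed or a stationary start, to a centered normal vector. Its covariance matrix $\Sigma$ is given in \eqref{Sigma}, and is non-degenerate whenever neither $I$ nor $G$ is constant.
\item[(ii)] If $\varrho\ge1$, then
\[\sqrt N(\hat p-p,\ \hat\nu-\nu)\Rightarrow\varsigma\mathscr N\cdot(1,-\nu/p),\qquad\sqrt N(\hat p-p)/\hat\varsigma\Rightarrow\mathscr N.\]
Here $\mathscr N$ is standard normal and independent of the random variable $\varsigma\in(0,\infty)$ given in \eqref{limits}.
\item[(iii)] If $\varrho=1$, then $\hat\varrho-1=O_\PP(N^{-1})$ and $\hat\lambda-\lambda=O_\PP((\log N)^{-1/2})$. If $\varrho>1$, then $\hat\varrho-\varrho=O_\PP(\varrho^{-N/4})$.
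\end{enumerate}
\end{theorem}

The proof occupies the next two subsections and uses two elementary tools. First, if $\bs\psi_n$ is $\F_{n+2}$-measurable and $\E[\bs\psi_n\mid\F_n]=0$, then
\begin{equation}\label{d}
\bs d_{n+1}:=\E[\bs\psi_n\mid\F_{n+1}]+\bs\psi_{n-1}-\E[\bs\psi_{n-1}\mid\F_n]
\end{equation}
are martingale differences, whose sum differs from $\sum\bs\psi_n$ by two boundary terms. Second, let $(\G_j)$ be a filtration, and let $\chi_j$ be $\G_{j+4}$-measurable with $\E[\chi_j\mid\G_j]=0$ and $\E[\chi_j^2\mid\G_j]\le v_j$, where $v_j$ is $\G_j$-measurable. Then
\begin{equation}\label{cheb}
\PP\Big(\Big|\sum_j\chi_j\Big|>x,\ \sum_jv_j\le v\Big)\le\frac{7v}{x^2}.
\end{equation}
Indeed, keep only the terms with $\sum_{i\le j}v_i\le v$, note that terms at distance four or more are orthogonal, and apply Chebyshev's inequality.

\subsection{The ergodic regime}
Let $\varrho<1$. The chain can be coupled with a stationary copy so that the two agree from a finite time on. We may therefore assume stationarity. The choice \eqref{w1} is made with probability tending to one.

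Since $Z_n$ is not constant, $\E[1+Z_n]\,\E[(1+Z_n)^{-1}]>1$. The normalized matrix of the system \eqref{WLS} thus has an invertible limit, and $(\hat\varrho-\varrho,\hat\mu-\mu)=O_\PP(N^{-1/2})$. With $\delta_n:=(\hat\varrho-\varrho)Z_n+\hat\mu-\mu$, we have
\begin{equation}\label{plug}
\hat Q_n-Q_n=-\delta_n\eps_{n+1}-\delta_{n-1}\eps_{n+2}+\delta_n\delta_{n-1}+(\hat\varrho-\varrho)(Z_{n+1}-Z_n).
\end{equation}

Let $\bs e_n\in\ell^2(\mathbb N_0^3)$ be the unit vector at $\bs Z_n$, and consider the operator $\hat B:=N^{-1}\sum\bs e_n\hat{\bs x}_n^\top$ from $\mathbb R^3$ to $\ell^2$. By \eqref{proxy}, \eqref{plug} and the ergodic theorem in Hilbert space, $\hat B$ converges in probability to
\[B:=\E\big[\bs e_n\,(Z_n,\ q_0+pgY_n,\ 1)\big].\]
Lemma \ref{lem:id} says that $B$ is injective. As $\bs w_n=\hat B^*\bs e_n$, equation \eqref{reg} gives
\[\hat B^*\hat B\big(\hat{\bs b}-(p,\beta,\alpha)^\top\big)=\hat B^*\frac1N\sum\bs e_n\big(u_n-\beta(\hat Q_n-Q_n)\big).\]
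The vectors $\bs e_nu_n$ are square integrable and orthogonal at lags two and more. Together with \eqref{plug}, this shows that the average on the right is $O_\PP(N^{-1/2})$. We may thus replace $\hat B$ by $B$ and drop $\delta_n\delta_{n-1}$, at a cost $o_\PP(N^{-1/2})$.

For $\bs\vartheta:=(\varrho,\mu,p,\beta,\alpha)^\top$ it follows that
\[\sqrt N(\hat{\bs\vartheta}-\bs\vartheta)=\frac{J^{-1}}{\sqrt N}\sum\bs\psi_n+o_\PP(1),\qquad\bs\psi_n:=\begin{pmatrix}\eps_{n+2}\\ \eps_{n+2}/(1+Z_n)\\ B^*\bs e_n\,u_n\end{pmatrix},\qquad J:=-\E\frac{\partial\bs\psi_n}{\partial\bs\vartheta}.\]
In the derivative, $B$ is held fixed, and $\eps$ and $u$ are regarded as functions of the data and $\bs\vartheta$ through \eqref{AR} and \eqref{reg}. The matrix $J$ is invertible: it is block triangular, and its diagonal blocks are the limit matrix of \eqref{WLS} and $B^*B$. Let $H$ be the Jacobian of $\bs\vartheta\mapsto\bs\theta$. The central limit theorem for the stationary ergodic martingale differences \eqref{d} and the delta method give (i), with
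\begin{equation}\label{Sigma}
\Sigma=HJ^{-1}\,\E[\bs d_n\bs d_n^\top]\,J^{-\top}H^\top.
\end{equation}

To prove non-degeneracy, perturb the model by moving $p$, by shifting mass between two atoms of $I$, or by doing so for $G$. Each perturbation moves exactly one coordinate of $\bs\theta$, and has a square integrable score $s_{n+1}$ for the transition $\bs V_n\to\bs V_{n+1}$. The identity $\E[\bs\psi_n\mid\F_n]=0$ holds along the perturbation, with $B$ fixed. Differentiating it yields
\[J\dot{\bs\vartheta}=\E[\bs\psi_n(s_{n+1}+s_{n+2})]=\E[\bs d_ns_n].\]
The covariances of $HJ^{-1}\bs d_n$ with the three scores therefore span $\mathbb R^3$. Hence $\Sigma$ is invertible. \qed

\subsection{The critical and supercritical regimes}\label{sec:non}
Let $\varrho\ge1$, so that $\nu>1>p$ and $\beta>0$. Take $\bs w_n$ from \eqref{w2}; it is $\F_{n-1}$-measurable and $|\bs w_n|\le1/K_n$. Put $\bs\psi_n:=\bs w_nu_n$ and define $\bs d_n$ by \eqref{d}. Let $r_N:=N^{-1}$ if $\varrho=1$, and $r_N:=\varrho^{-N/4}$ if $\varrho>1$. By \eqref{AR}, $\E(1+Z_n)^2$ is $O(n^2)$ in the first case and $O(\varrho^n)$ in the second. Consequently
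\begin{equation}\label{growth}
\sum\E(1+Z_n)\le Cr_N^{-2},\qquad\sum\E(1+Z_n)^2\le Cr_N^{-4},\qquad Nr_N\le C.
\end{equation}

(A) \emph{Local Gaussian approximation.} For centered i.i.d.\ sums $S_k$ with finite fourth moments, $S_k^4/k^2$ is uniformly integrable. By conditioning and \eqref{mom}, for each fixed $j$ the laws of $|\bs\Delta_j|^4/(1+Z_0)^2$ are then uniformly integrable over all initial states. In view of \eqref{u}, the variables $|\bs\psi_n|^2$, $|\bs d_n|^2$ and $(Z_n^2+Q_n^2)/K_n^2$ are uniformly integrable over $n$, $N$ and the initial state.

Write $\bs v_n:=\bs V_n/(N+Z_n)$, a point of the triangle $\{x,y\ge0,\ x+y\le1\}$. Suppose that $N\to\infty$ and that the initial states satisfy $\bs v_0\to\bs v=(x,y)^\top$. Then $\bs V_j/(N+Z_0)\to D^j\bs v=:(x_j,y_j)^\top$ in probability. By successive applications of the central limit theorem, the vectors $\bs\Delta_{j+1}/\sqrt{N+Z_0}$ converge jointly to independent centered normal vectors with covariance matrices $\operatorname{diag}(y_j\Var G,\ p(1-p)x_j)$.

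Uniform integrability and compactness of the triangle now give continuous matrix functions $A$ and $\Gamma$ such that, uniformly in the state,
\begin{equation}\label{local}
\begin{aligned}
\E[\bs w_n(Z_n,Q_n)\mid\F_{n-3}]&=A(\bs v_{n-3})+o(1),\\
\E[\bs d_{n+1}\bs d_{n+1}^\top\mid\F_{n-3}]&=\Gamma(\bs v_{n-3})+o(1),\\
\E[\bs d_{n+1}\bs\Delta_{n+1}^\top\mid\F_{n-3}]&=o(1)\sqrt{N+Z_{n-3}}.
\end{aligned}
\end{equation}
Here the linear term of \eqref{u} disappears in the limit. The limit of $\bs d_{n+1}$ is a linear combination of centered squares and of products of distinct independent normal variables, and $\Gamma$ is its covariance matrix. The third line holds because odd Gaussian moments vanish.

Define the linear maps
\[T\bs v:=(\varrho(x+y),\ px+\nu y)^\top,\qquad T'\bs v:=\varrho\,(px+\nu y,\ p^2gx)^\top,\]
which are invertible, and the positive function $k(\bs v):=1-x-y+(1,1)T\bs v$. Then
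\begin{equation}\label{AG}
A(\bs v)=k(\bs v)^{-2}(T\bs v)(T'\bs v)^\top,\qquad\Gamma(\bs v)\succeq C^{-1}y^2(T\bs v)(T\bs v)^\top.
\end{equation}
The first formula follows from \eqref{proxy}. For the second, the squares and products just mentioned are orthogonal, so we may retain only the centered square of $\eta_{n+1}$. Its coefficient in $\bs d_{n+1}$ is $-\beta\nu\bs w_n$, and the normalized variance of $\eta_{n+1}$ tends to $p(1-p)\varrho\nu y$.

To pass from \eqref{local} to averages, we use the following fact. If $(\chi_n)$ is a uniformly integrable array and $\chi_n$ is $\F_{n+2}$-measurable, then
\begin{equation}\label{avg}
\max_{k\le N}\frac1N\Big|\sum_{3\le n\le k}\big(\chi_n-\E[\chi_n\mid\F_{n-3}]\big)\Big|\to0\quad\text{in probability}.
\end{equation}
This follows by truncating, splitting into residue classes modulo $5$, and applying Doob's inequality.

\medskip

(B) \emph{The limit of the moment equations.} We show that there are random points $\bs v_t^0,\bs v_t^1$ of the triangle such that
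\begin{equation}\label{joint}
\Big(\frac1N\sum\bs w_n(Z_n,Q_n),\ \frac1N\sum\bs d_n\bs d_n^\top,\ \frac1{\sqrt N}\sum\bs\psi_n\Big)\Rightarrow\big(\bar A,\ \bar\Gamma,\ \bar\Gamma^{1/2}\mathscr N_2\big),
\end{equation}
where $\mathscr N_2$ is an independent standard normal vector. The limits, and the variable $\varsigma$ of the theorem, are
\begin{equation}\label{limits}
\bar A:=\int_0^1\frac{A(\bs v_t^0)+A(\bs v_t^1)}2\,{\rm d}t,\quad\bar\Gamma:=\int_0^1\frac{\Gamma(\bs v_t^0)+\Gamma(\bs v_t^1)}2\,{\rm d}t,\quad\varsigma^2:=(\bar A^{-1}\bar\Gamma\bar A^{-\top})_{11}.
\end{equation}

Let $\varrho>1$. Then $\varrho^{-k}\bs V_{2k}$ converges almost surely to a vector $\bs W$ \cite{Sen}, and $\varrho^{-k}\bs V_{2k+1}\to D\bs W$. The two entries of $\bs W$ are independent. Each is a sum, over initial individuals and immigrants, of rescaled independent Galton--Watson martingale limits. Such a limit is positive with positive probability and has no atom outside zero \cite[Chapter I]{AN}. Hence both entries are positive and have no atoms.

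Take $\bs v_t^0:=\bs W/|\bs W|_1$ and $\bs v_t^1:=D\bs W/|D\bs W|_1$. By \eqref{local} and \eqref{avg}, the first two entries of \eqref{joint} converge in probability, and so does $N^{-1}\sum\E[\bs d_{n+1}\bs d_{n+1}^\top\mid\F_n]$, with limit $\bar\Gamma$. The conditional Lindeberg condition follows from uniform integrability, and the filtration does not depend on $N$. These are the hypotheses of the stable martingale central limit theorem \cite[Corollary 3.1]{HH}, which gives \eqref{joint}.

Let $\varrho=1$. With $k=\lfloor Nt/2\rfloor$, consider the process
\[t\mapsto\Big(N^{-1}\bs V_{2k},\ N^{-1/2}\sum_{n\le2k}\bs d_n\Big).\]
We use \cite[Chapter 7, Theorem 4.1]{EK}: such processes converge to the solution of a well-posed diffusion martingale problem if their compensators and predictable covariations are asymptotically the integrals of its coefficients along the path, and the largest jumps vanish (in $L^2$ for the process and its compensator, in $L^1$ for the covariations).

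We have $\bs V_{2k+2}-\bs V_{2k}=(\lambda_1,\lambda_2)^\top+D\bs\Delta_{2k+1}+\bs\Delta_{2k+2}$, with $(\lambda_1,\lambda_2):=(\lambda,p\lambda)$. The conditional covariance of this increment is $\operatorname{diag}(s_1^2X_{2k},s_2^2Y_{2k})+O(1)$, where $s_1^2,s_2^2>0$ are the two offspring variances. The other covariations are given by \eqref{local} and \eqref{avg}; in particular, the mixed one tends to zero. The jump conditions follow from uniform integrability and from
\[\E\max_{n\le N}|\bs\Delta_n|^2\le\Big(\sum_{n\le N}\E|\bs\Delta_n|^4\Big)^{1/2}=O(N^{3/2}).\]
The limit $(\bs U,\bs M)$ starts at zero and solves
\[{\rm d}U^{(i)}_t=\tfrac12\lambda_i\,{\rm d}t+s_i\sqrt{U_t^{(i)}/2}\;{\rm d}B^{(i)}_t,\qquad{\rm d}\bs M_t=\Big(\frac{\Gamma(\bs v_t^0)+\Gamma(\bs v_t^1)}2\Big)^{1/2}{\rm d}\bs B'_t.\]
Here the Brownian motions are independent, $\bs v_t^0:=\bs U_t/(1+|\bs U_t|_1)$ and $\bs v_t^1:=D\bs U_t/(1+|D\bs U_t|_1)$. The system is well posed, because the $U^{(i)}$ are scaled squared Bessel processes and $\bs M$ is then an explicit stochastic integral. Given $\bs U$, the vector $\bs M_1$ is centered normal with covariance $\bar\Gamma$. This proves \eqref{joint}. For $t>0$ the entries of $\bs U_t$ are independent gamma variables.

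In both regimes, then, almost surely and for almost every $t$, the vectors $\bs v_t^0,\bs v_t^1$ have positive entries and are linearly independent. By \eqref{AG}, both $T^{-1}\bar A\,(T')^{-\top}$ and $\bar\Gamma$ are positive definite. Hence $0<\varsigma<\infty$. We have also seen that $S:=\sum(1+Z_n)$ satisfies $1/S=O_\PP(r_N^2)$, so the choice \eqref{w2} is indeed made with probability tending to one.

\medskip

(C) \emph{The first stage.} Put $N':=N-3$, $L:=\sum(1+Z_n)^{-1}$, $M:=\sum\eps_{n+2}$ and $M':=\sum\eps_{n+2}/(1+Z_n)$. Solving \eqref{WLS} gives
\[\hat\varrho-\varrho=\frac{M-N'M'/L}{S-N'^2/L},\qquad\hat\mu-\mu=\frac{M'}L+\Big(1-\frac{N'}L\Big)(\hat\varrho-\varrho).\]
By \eqref{growth}, $M=O_\PP(1/r_N)$. Applying \eqref{cheb} on the ranges $2^ia\le L<2^{i+1}a$ gives
\[\PP(|M'|>xL,\ L\ge a)\le C/(x^2a).\]
For $\varrho>1$ we use only $L\ge(1+Z_2)^{-1}$. For $\varrho=1$, the Cauchy--Schwarz inequality gives $L\sum(1+Z_n)/n^2\ge(\sum1/n)^2$, whence $1/L=O_\PP(1/\log N)$. We conclude that
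\begin{equation}\label{first}
\hat\varrho-\varrho=O_\PP(r_N),\qquad\hat\mu-\mu=\begin{cases}O_\PP((\log N)^{-1/2}),&\varrho=1,\\O_\PP(1),&\varrho>1.\end{cases}
\end{equation}

(D) \emph{Replacing $Q_n$ by $\hat Q_n$.} We claim that
\begin{equation}\label{negl}
\sum\bs w_n(\hat Q_n-Q_n)=O_\PP(1),\qquad\sum(\hat Q_n-Q_n)^2/K_n^2=o_\PP(N).
\end{equation}
Consider the terms of \eqref{plug}, conditionally on $\F_{n-1}$. The vectors $\bs w_n\eps_{n+1}$ and $\bs w_n\eps_{n+2}$ are centered, with second moments at most $C/N$, so their sums are $O_\PP(1)$. The vectors $\bs w_nZ_n\eps_{n+1}$ and $\bs w_nZ_{n-1}\eps_{n+2}$ have bounded means, and second moments at most $C(1+Z_{n-1})$. By \eqref{growth}, their sums are $O_\PP(1/r_N)$. The last two terms of \eqref{plug} contribute at most
\[O_\PP(1)\sum K_n^{-1}\big(1+r_N^2(Z_n^2+Z_{n-1}^2)+r_N(Z_n+Z_{n+1})\big)=O_\PP(1).\]
With \eqref{first}, this proves the first claim. For the second, \eqref{mom}, \eqref{growth} and \eqref{first} give
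\[\sum\frac{\delta_n^4+\delta_{n-1}^4}{K_n^2}=O_\PP(1),\qquad\sum\frac{\eps_{n+1}^4+\eps_{n+2}^4+(Z_{n+1}-Z_n)^2}{K_n^2}=O_\PP(N),\]
and the Cauchy--Schwarz inequality applies.

Since $\sum|\bs w_n|\le1$, the intercept $\alpha$ is negligible as well. Thus \eqref{reg} and \eqref{negl} yield
\[\hat A\,\sqrt N\big(\hat{\bs b}-(p,\beta)^\top\big)=\frac1{\sqrt N}\sum\bs\psi_n+o_\PP(1),\qquad\hat A=\frac1N\sum\bs w_n(Z_n,Q_n)+o_\PP(1).\]
By \eqref{joint}, $\sqrt N(\hat p-p)\Rightarrow\varsigma\mathscr N$. The assertions on $\hat\nu$, $\hat\lambda$ and $\hat\varrho$ now follow from \eqref{first}.

Finally, consistency of $\hat{\bs b}$ and \eqref{negl} give $\sum|\hat{\bs\psi}_n-\bs\psi_n|^2=o_\PP(N)$. Split each $\bs\psi_n$ into its two martingale differences. Up to boundary terms, $\sum_{|n-k|\le1}\bs\psi_n\bs\psi_k^\top$ then differs from $\sum\bs d_n\bs d_n^\top$ only by products of differences belonging to distinct times. These sum to $o_\PP(N)$ by \eqref{avg}. So $\hat\Gamma$ may replace the second entry of \eqref{joint}, and the studentized limit follows. \qed

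\section{Extensions: optimal rates}\label{sec:ext}

In this section we specialize to
\begin{equation}\tag{P}\label{P}
I\sim\Poi(\lambda),\qquad G\sim\Poi(\nu),\qquad X_0=Y_0=0,
\end{equation}
and write $\gamma:=p\lambda$ and $\ell:=\log N$. Two sequences of parameters are called \emph{indistinguishable} if the total variation distance between the corresponding laws of $(Z_0,\dots,Z_N)$ tends to zero. In that case no estimator can, with probability tending to one under both, have an error smaller than half their distance.

\begin{theorem}[Optimal rates]\label{thm:rates}
Assume \eqref{P}, and let $\kappa$ be given by \eqref{kappa}.
\begin{enumerate}
\item[(i)] Let $\varrho=1$. There are estimators $\check\lambda,\check p$ and an absolute constant $a$ such that
\[|\check\lambda-\lambda|\le N^{-\kappa(\gamma)}\ell^a,\qquad|\check p-p|\le N^{-1+2\gamma/3}\ell^a\]
with probability tending to one, uniformly for $(p,\gamma)$ in compact subsets of $(0,1)\times(0,\frac12)$.
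\item[(ii)] Let $\varrho=1$ and $\gamma>0$. The Fisher information about $\lambda$ in $(Z_0,\dots,Z_N)$ is $O(N^{2\kappa(\gamma)}\ell^4)$, and it is $O(\ell)$ if $\gamma>\frac12$. For $\delta_N\ge0$, the parameters $(p,\lambda,\nu)$ and $(p,\lambda+\delta_N,\nu)$ are indistinguishable if $\delta_N=o(N^{-\kappa(\gamma)}\ell^{-2})$, and also if $\gamma>\frac12$ and $\delta_N=o(\ell^{-1/2})$.
\item[(iii)] Let $\varrho>1$. Even for known $p$ and $\nu$, no estimator of $\lambda$ is consistent at two different values. If $p_N-p=o(N^{-1/2})$, then $(p,\lambda,\nu)$ and $(p_N,\gamma/p_N,\varrho/p_N)$ are indistinguishable.
\end{enumerate}
\end{theorem}

The following heuristic explains \eqref{kappa}. Immigration is best seen when a lineage is small. Both lineages are empty at about $N^{1-4\gamma}$ times. When only one of them is small, the other masks it with noise of order $\sqrt N$. Averaging over $m$ generations reduces this noise to $\sqrt{N/m}$, while the small lineage moves by order $m$. The two balance at $m=N^{1/3}$, and about $(N/m)^{1-2\gamma}$ blocks of this length contain a zero of the lineage. The larger of the two counts is the effective sample size.

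\subsection{Small values in the critical regime}
Let $\varrho=1$. In this and the next two subsections, constants are uniform for $(p,\gamma)$ in compact subsets of the range considered. By Poisson thinning, $y_k:=Y_{2k}$ is a Markov chain with $y_0=0$ and $y_{k+1}\sim\Poi(\gamma+y_k)$, and $(Y_{2k+1})$ is a copy of it. Estimates of the following kind are classical; see \cite{Pak,WW89}.

\begin{lemma}\label{lem:small}
Uniformly in $k\ge0$ and $t\in[0,1]$, we have $\E(1-t)^{y_k}\asymp(1+kt)^{-2\gamma}$. For $u,n\ge1$,
\begin{equation}\label{small}
\PP(X_n\le u)+\PP(Y_n\le u)\le C(u/n)^{2\gamma}.
\end{equation}
The probability that $(y_k)_{k\le n}$ has fewer than $r$ zeros is at most $Crn^{2\gamma-1}$. For $(Z_{2k})_{k\le n}$ it is at most $Crn^{4\gamma-1}$.
\end{lemma}

\begin{proof}
Let $t_0:=t>0$ and $t_{j+1}:=1-e^{-t_j}$. Then $\E(1-t)^{y_k}=\exp(-\gamma\sum_{j<k}t_j)$. From $\frac12\le1/t_{j+1}-1/t_j\le\frac12+t_j$ we first get $t_j\le2/(j+2)$, and then
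\[0\le1/t_j-(1/t+j/2)\le C\log(j+2).\]
Hence $\sum_{j<k}t_j=2\log(1+kt)+O(1)$, which is the first claim. Taking $t=1/(2u)$ and using $X_n\ge Y_{n+1}$ gives \eqref{small}.

Taking $t=1$ gives $\PP(y_k=0)\asymp(1+k)^{-2\gamma}$. Since the lineages are independent and $\PP(X_{2k}=0)\ge e^{-\lambda}\PP(Y_{2k-1}=0)$, also $\PP(Z_{2k}=0)\ge C^{-1}(1+k)^{-4\gamma}$. Now consider any chain started at zero whose return probabilities satisfy $\pi_k\ge C^{-1}(1+k)^{-b}$ with $b>0$. Decomposing at the last zero shows that its return time $\tau$ obeys
\[\PP(\tau>k)\le\Big(\sum_{j\le k}\pi_j\Big)^{-1}\le C(1+k)^{b-1}.\]
So $\E[\tau\wedge n]\le Cn^b$. Markov's inequality for a sum of at most $r$ copies of $\tau\wedge n$ finishes the proof.
\end{proof}

\subsection{Attaining the critical rates}
We prove Theorem \ref{thm:rates}(i). The symbol $\lesssim$ denotes inequality up to a constant times an absolute power of $\ell$, and `w.h.p.' means with probability tending to one.

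Let $m:=\lceil N^{1/3}\rceil$, and call $\{jm,\dots,(j+1)m-1\}$ block $j$. Let $\bar Z_j$ and $\bar Z'_j$ be the averages of $Z_{2k}$ and $Z_{2k+1}$ over $k$ in block $j$, and put
\[R_j(t):=\bar Z_j'-t\bar Z_j,\qquad P_j(t):=\big(R_{j+3}(t)-R_{j+1}(t)\big)\big(R_{j+4}(t)-R_{j+2}(t)\big).\]
With $j$ ranging over $0\le j\le N/(4m)$, let $\tilde p$ be $\min_j(\bar Z_j'+m\ell^2)/\bar Z_j$, rounded up to a multiple of $m/N$, and let
\[\J(t):=\{j:\ R_j(t)\le m\ell^3,\ \bar Z_j\ge N/\ell^3\}.\]
Write $\langle\cdot\rangle$ for the average over $j\in\J:=\J(\tilde p)$. With $\tilde\omega:=1/\tilde p-\tilde p$, define
\begin{align*}
\check\gamma&:=\frac{\langle R_{j+2}(\tilde p)-R_{j+1}(\tilde p)\rangle}{\tilde\omega m},\\
\check p&:=\tilde p+\frac{\langle R_{j+1}(\tilde p)-P_j(\tilde p)/(\tilde\omega m)\rangle+\tilde\omega m(\frac32\check\gamma+4\check\gamma^2)}{\langle\bar Z_{j+1}\rangle}.
\end{align*}
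Let $N_0$ be the number of $n<N$ with $Z_n=0$. If $N_0\ge|\J|$, let $\check\lambda$ be the average of $Z_{n+1}$ over these $n$. Otherwise let $\check\lambda:=\check\gamma/\tilde p$.

\medskip

(A) \emph{Typical paths.} Put $\omega:=\nu-p$ and $\zeta_k:=\xi_{2k+1}+\eta_{2k+1}$, and denote block averages by bars. By \eqref{one},
\begin{equation}\label{R}
R_j:=R_j(p)=\lambda+\omega\bar y_j+\bar\zeta_j.
\end{equation}
W.h.p., for all blocks and all $k\le k'\le k+6m$ within the observation period,
\begin{equation}\label{good}
\max_{n\le N}Z_n\le N\ell,\quad|\bar\zeta_j|\le m\ell^2,\quad|Z_{2k'}-Z_{2k}|\le m^2\ell^2,\quad|y_{k'}-y_k|\le\tfrac12y_k+m\ell^2.
\end{equation}
The first bound is Doob's inequality. The others follow from Bernstein's inequality for martingales with centered Poisson and binomial increments. For the second and third, stop when $Z$ exceeds $N\ell$; the variance accumulated over $6m$ steps is then at most $Cm^4\ell$. For the fourth, stop when the bound is first violated; the variance is then at most $Cm(y_k+m\ell^2)$. Each failure probability is at most $2e^{-\ell^2/C}$, so a union bound applies.

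\medskip

(B) \emph{The selected blocks.} Let $\epsilon:=\ell^{-(1-2\gamma)/2}$. By Lemma \ref{lem:small}, $(y_k)$ has w.h.p.\ at least $2\epsilon N^{1-2\gamma}$ zeros in $[0,N/4]$, while the expected number in $[0,N/\ell]$ is at most $C\epsilon^2N^{1-2\gamma}$. So w.h.p.\ it has at least $N^{1-2\gamma}/\ell$ zeros in $[N/\ell,N/4]$.

From any state, the expected number of zeros in $m$ steps is at most $Cm^{1-2\gamma}$. By the Markov property this number has an exponential tail on that scale, so w.h.p.\ no block has more than $m^{1-2\gamma}\ell^2$ zeros. Thus at least $(N/m)^{1-2\gamma}/\ell^3$ blocks contain a zero lying in $[N/\ell,N/4]$.

If such a block has $\bar Z_j<N/\ell^3$, then half of its $X_{2k}$ are at most $2N/\ell^3$. By \eqref{small} and the independence of the lineages, this has conditional probability $O(\ell^{-4\gamma})$ given $(y_k)$. Hence w.h.p.\ at least half of these blocks have $\bar Z_j\ge N/\ell^3$. By \eqref{R} and \eqref{good}, they satisfy $R_j\le Cm\ell^2$, whereas every block satisfies $R_j\ge-m\ell^2$. Therefore, w.h.p.,
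\begin{equation}\label{pilot}
0\le\tilde p-p\le Cm\ell^5/N,\qquad N^{2(1-2\gamma)/3}\lesssim|\J|\le N/m\le m^2.
\end{equation}
Let $\mathscr T$ be the set of multiples of $m/N$ in $[p,p+Cm\ell^5/N]$, so that $|\mathscr T|\lesssim1$. On the event \eqref{good}, if $t\in\mathscr T$ and $j\in\J(t)$, then $\bar y_j\le Cm\ell^6$. Hence $y_k\le m\ell^7$ throughout blocks $j+1,\dots,j+4$, for large $N$.

\medskip

(C) \emph{Conditional moments.} Condition on $\G_j:=\F_{2(j+1)m}$, put $y:=y_{(j+1)m}$, and count $k$ from the start of block $j+1$. Since $y_{k+1}-y_k=\gamma+p\xi_{2k+1}+\eta_{2k+2}$, we have
\[\E y_k=y+\gamma k,\qquad\Var y_k=ky+\tfrac12\gamma k(k+1),\qquad\Cov(\zeta_k,y_{k+1})=y+\gamma(k+1).\]
For $1\le i<i'$, the covariance of $R_{j+i}$ and $R_{j+i'}$ is therefore
\[c_i:=\frac\omega m\sum_{k=(i-1)m}^{im-1}\big(\omega\Var y_k+\Cov(\zeta_k,y_{k+1})\big),\]
which does not depend on $i'$. The two factors of $P_j:=P_j(p)$ each have mean $2\omega\gamma m$, and their covariance is $c_3-c_2=\omega^2(my+2\gamma m^2)+\omega\gamma m$. Also $\E R_{j+1}=\lambda+\omega(y+\gamma(m-1)/2)$. The unknown level $y$ thus drops out of
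\begin{equation}\label{blockmom}
\begin{aligned}
\E[R_{j+2}-R_{j+1}\mid\G_j]&=\omega\gamma m,\\
\E[R_{j+1}-P_j/(\omega m)\mid\G_j]&=-\omega m(\tfrac32\gamma+4\gamma^2)+O(1).
\end{aligned}
\end{equation}
On the event $\Omega_j:=\{y\le m\ell^7,\ Z_{2(j+1)m}\le N\ell\}\in\G_j$, Burkholder's inequality bounds the conditional $L^4$ norms of $\bar y_{j+i}$ and $\bar\zeta_{j+i}$, $1\le i\le4$, by $C(y+m)$ and $C\sqrt{N\ell/m}$. So on $\Omega_j$ both variables in \eqref{blockmom} have conditional variance $\lesssim m^2$.

\medskip

(D) \emph{Conclusion.} Fix $t\in\mathscr T$. Center either variable in \eqref{blockmom}, and multiply it by the indicator of $\Omega_j\cap\{j\in\J(t)\}$, which is $\G_j$-measurable. Apply \eqref{cheb} for each $t\in\mathscr T$ and each of the $O(\ell)$ dyadic ranges of $|\J(t)|$. By (B), w.h.p.\ $\tilde p\in\mathscr T$ and $\Omega_j$ holds for all $j\in\J$. It follows that w.h.p.\ the averages over $\J$ of the two variables differ from the right-hand sides of \eqref{blockmom} by $\lesssim m|\J|^{-1/2}$. Note that $m|\J|^{-1/2}\ge1$.

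By \eqref{good} and \eqref{pilot}, replacing $p$ by $\tilde p$ changes each difference $R_{j+i}-R_{j+i'}$ by $\lesssim m^3/N\lesssim1$. For $j\in\J$ it therefore changes $P_j/m$ by $\lesssim1$. Moreover, $|\tilde\omega-\omega|\lesssim m/N$, $\langle\bar Z_{j+1}\rangle\gtrsim N$, and $R_{j+1}(\tilde p)=R_{j+1}-(\tilde p-p)\bar Z_{j+1}$. Substituting in the definitions, we obtain
\[|\check\gamma/\tilde p-\lambda|\lesssim|\J|^{-1/2},\qquad|\check p-p|\lesssim\frac mN|\J|^{-1/2}\lesssim N^{-1+2\gamma/3}.\]

Given $\F_n$ and $Z_n=0$, we have $Z_{n+1}\sim\Poi(\lambda)$. By \eqref{cheb} and the same dyadic decomposition, the average over the zeros has error $\lesssim N_0^{-1/2}$ w.h.p. Lemma \ref{lem:small} gives $N_0\ge N^{1-4\gamma}/\ell$ w.h.p. Hence $|\check\lambda-\lambda|\lesssim\max\{N_0,|\J|\}^{-1/2}\lesssim N^{-\kappa(\gamma)}$. \qed

\subsection{The critical lower bound}
We prove Theorem \ref{thm:rates}(ii). The main step is that a lineage of size $x$ hides the immigration for $x^{1/3}$ generations. We write $\He^2(f,f'):=\sum(\sqrt f-\sqrt{f'})^2$, and use the same notation for random variables with these laws.

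\begin{lemma}[Masking]\label{lem:mask}
Start the critical Poisson model from $(x,y)$, and let $1\le m\le x^{1/3}$. The Fisher information about $\lambda$ in $\bs O:=(Z_1,\dots,Z_m,Y_m)$ is at most $C\log^2(m+1)$, uniformly in $x$ and $y$.
\end{lemma}

\begin{proof}
Call an immigrant together with its descendants a \emph{family}. Let $\Pi(\bs c)$ be the sum, over the arrival times $1,\dots,m$, of the probability that a family contributes the vector $\bs c$ to $\bs O$. Then $\Pi$ has mass $m$, and
\[\bs O=\bs B+\sum_{\bs c}N_{\bs c}\,\bs c,\]
where $\bs B$ is the contribution of the initial population and the $N_{\bs c}\sim\Poi(\lambda\Pi(\bs c))$ are independent. By Lemma \ref{lem:fisher}, it suffices to prove
\begin{equation}\label{sumH}
\sum_{\bs c}\Pi(\bs c)\,\He(\bs B,\bs B+\bs c)\le C\log(m+1).
\end{equation}
A family lives longer than $u\ge1$ generations with probability at most $C/u$, by the bound $t_j\le2/(j+2)$ above. The families alive at time $m$ thus have $\Pi$-mass at most $C\log(m+1)$, and for them we use $\He\le\sqrt2$.

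For any other family, $\bs c=(c_1,\dots,c_{m-1},0,0)$; put $c_0=c_m=0$. Let $B_n$ be the number of descendants at time $n$ of the $x$ initial juveniles. They are all of one type, so their contribution to $Y_m$ is a function of $B_m$. Adding the independent contribution of the initial adults cannot increase $\He$. Therefore
\[\He(\bs B,\bs B+\bs c)\le\He\big((B_n)_{n\le m},(B_n+c_n)_{n\le m}\big).\]
By Lemma \ref{lem:shift}(i), the squared distance between the transition laws of these two sequences at step $n$ is at most $C(c_n^2+c_{n+1}^2)/B_n$; this bound is trivial if $c_n>B_n/2$. We have $\E B_n\in\{x,px\}$, and $B_n/\E B_n$ is a martingale with variance at most $Cn/x$. Hence $\PP(\min_{n\le m}B_n<px/2)\le Cm/x$. Lemma \ref{lem:chain} and $x\ge m^3$ give
\[\He(\bs B,\bs B+\bs c)\le C\min\{1,|\bs c|\,m^{-3/2}\}+C/m,\]
where $|\bs c|$ is the Euclidean norm. If $|\bs c|>u^{3/2}$, then the lifetime or the largest size of the family exceeds $u$. Each has probability at most $C/u$, the latter by Doob's inequality. So the extinct families contribute at most
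\[Cm\int_0^1\frac{{\rm d}s}{s^{2/3}m}+C\le C\]
to \eqref{sumH}.
\end{proof}

We now reveal the hidden state at stopping times $0=T_0<T_1<\cdots$, ending at $N$. If $\bs V_{T_i}=(x,y)^\top$, let
\[T_{i+1}:=\begin{cases}T_i+1,&y\ge x^{1/3},\\(T_i+\lfloor x^{1/3}\rfloor)\wedge N,&y<x^{1/3}.\end{cases}\]
This can only increase the information $\mathcal I_N$ about $\lambda$. By the Markov property, the score of the enlarged data is the sum of the conditional scores of the successive intervals. These are martingale differences, so their informations add.

Put $\phi(x,y):=(1+y+x^{1/3})^{-1}$. An interval of the first kind carries information $1/(\lambda+\nu y)\le C\phi(x,y)$. An interval of the second kind carries at most $C\ell^2$, by Lemma \ref{lem:mask}. Unless it is the last one, its length is $m=\lfloor x^{1/3}\rfloor$. For even $n<m$, counted from its start,
\[\E\big[1+Y_n+X_n^{1/3}\big]\le1+y+\gamma n+(x+\lambda n)^{1/3}\le Cm.\]
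By Jensen's inequality, the conditional expectation of $\sum_n\phi(\bs V_n)$ over this interval is at least $1/C$. Adding up the intervals, we find
\[\mathcal I_N\le C\ell^2\Big(1+\sum_{1\le n<N}\E\phi(\bs V_n)\Big).\]
Since $X_n$ and $Y_n$ are independent, \eqref{small} gives
\[\E\phi(\bs V_n)\le\frac Cn+C\sum_{u=2^i\le n}\frac1u\Big(\frac un\Big)^{2\gamma}\min\Big\{1,\frac{u^3}n\Big\}^{2\gamma}.\]
The summand is a power of $u$ on $[1,n^{1/3}]$ and on $[n^{1/3},n]$. At the three endpoints it equals $n^{-4\gamma}$, $n^{-(1+4\gamma)/3}$ and $n^{-1}$, and the largest of these is $n^{2\kappa(\gamma)-1}$. Hence $\mathcal I_N\le C\ell^4N^{2\kappa(\gamma)}$.

If $\gamma>\frac12$, reveal the whole path. Lemma \ref{lem:small} gives $\E(1+y_k)^{-1}=\int_0^1\E(1-t)^{y_k}{\rm d}t\le C/(1+k)$, so that $\mathcal I_N\le\sum_{n<N}\E(\lambda+\nu Y_n)^{-1}\le C\ell$.

The Hellinger distance between the laws at $\lambda$ and $\lambda+\delta_N$ is at most $\frac12\int_\lambda^{\lambda+\delta_N}\mathcal I_N^{1/2}$. Our bounds are locally uniform and $\kappa$ is non-increasing, so indistinguishability follows. \qed

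\subsection{The supercritical lower bounds}
We prove Theorem \ref{thm:rates}(iii). By Section \ref{sec:non}(B), $\varrho^{-n/2}Y_n$ has positive finite limits along even and along odd $n$. The transition laws of $(\bs V_n)$ under $\lambda$ and $\lambda'$ are equivalent, with squared Hellinger distance at most $(\lambda-\lambda')^2/(\lambda+\nu Y_n)$. This is almost surely summable under both parameters. By the Kabanov--Liptser--Shiryaev criterion \cite[Theorem IV.2.36]{JS}, the laws of the infinite paths are then equivalent, which rules out consistency at both values.

For the second assertion, we relabel some individuals without changing the totals. Let $b:=1/p-1$ and $b':=1/p_N-1$, and run the model with parameter $p_N$. Put $L_n:=X_n-Y_{n+1}$ and $\Lambda_n:=\gamma+\varrho Y_{n-1}$, so that $Z_n=Y_n+Y_{n+1}+L_n$. Given the earlier pairs, $(Y_{n+1},L_n)$ has independent Poisson entries with means $\Lambda_n$ and $b'\Lambda_n$. In particular, the law of $(Y_n)$ does not depend on $N$.

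Set $Y_n:=0$ for $n<0$, and
\[\epsilon:=\frac{(b'-b)\varrho}{1-\nu/p}=o(N^{-1/2}).\]
Let $h_{n+1}$ be $\epsilon(Y_n-\nu Y_{n-1})$ rounded towards zero. The pairs
\[(\tilde Y_{n+1},\tilde L_n):=(Y_{n+1}+h_{n+1},\ L_n-h_n-h_{n+1})\]
produce the same totals $Z_n$ and generate the same filtration. Their conditional laws are shifted Poisson laws. We compare them with the Poisson laws prescribed by the model with parameter $p$, whose means are $\gamma+\varrho\tilde Y_{n-1}$ and $b(\gamma+\varrho\tilde Y_{n-1})$. The differences of the means are
\[h_{n+1}-\varrho h_{n-1}\qquad\text{and}\qquad(b'-b)\Lambda_n-h_n-(1+b)h_{n+1}+b(h_{n+1}-\varrho h_{n-1}).\]
Write $e_n:=Y_n-\varrho Y_{n-2}$. Without rounding we would have
\[h_{n+1}-\varrho h_{n-1}=\epsilon(e_n-\nu e_{n-1}),\qquad h_n+(1+b)h_{n+1}=(b'-b)\varrho Y_{n-1}+\epsilon e_n/p.\]
With $Y_n^*:=\max_{k\le n}Y_k$, both differences are thus bounded in absolute value by
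\[C|\epsilon|(1+|e_n|+|e_{n-1}|)+C\min\{1,|\epsilon|Y_n^*\}.\]

Almost surely, $\sup_nY_n^*/\Lambda_n<\infty$ and $\sum_n1/\Lambda_n<\infty$. Also, $\E[e_n^2/\Lambda_{n-1}]\le C$. By Lemma \ref{lem:shift}(ii), the squared Hellinger distances of the first $N$ steps sum to at most
\[O_\PP(N\epsilon^2)+C\sum_{n\ge1}\frac{\min\{1,|\epsilon|Y_n^*\}^2}{\Lambda_n}.\]
This is $o_\PP(1)$ by dominated convergence, and Lemma \ref{lem:chain} completes the proof. \qed

\section{Discussion and concluding remarks}\label{sec:disc}

Under \eqref{B}, total counts determine the survival probability and the offspring mean at rate $\sqrt N$, without stability and without a parametric model. In the Poisson case the immigration mean can be estimated consistently exactly when $\varrho\le1$, and at $\varrho=1$ its optimal exponent is \eqref{kappa}.

Several questions remain. We have not determined the logarithmic factors for $\gamma\le\frac12$. We have proved no lower bound for $p$ at $\varrho=1$, so the exponent $1-2\gamma/3$ is only known to be attainable. The instruments were chosen to guarantee identification, and other choices may give a smaller asymptotic variance. Finally, Theorem \ref{thm:main} concerns a fixed model, and it would be useful to have confidence intervals that are valid uniformly as $\varrho$ crosses one.

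\appendix

\section{Hellinger distance and Fisher information}

The first lemma is a discrete form of a standard bound; compare \cite[Section V.4]{JS}.

\begin{lemma}\label{lem:chain}
Let $P$ and $P'$ be laws of a finite sequence of discrete variables, and let $\mathsf h_n$ be the Hellinger distance between their $n$-th transition laws, given the past. For every $\delta\ge0$,
\[\He(P,P')\le\sqrt\delta+\Big(2P\Big(\sum_n\mathsf h_n^2>\delta\Big)\Big)^{1/2}.\]
\end{lemma}

\begin{proof}
Let $P''$ use the transitions of $P$ as long as $\sum_{k\le n}\mathsf h_k^2\le\delta$, and those of $P'$ afterwards. By coupling, $\He^2(P,P'')\le2P(\sum_n\mathsf h_n^2>\delta)$. The squared one-step distances between $P''$ and $P'$ sum to at most $\delta$ on every path. Backward induction, using $(1-a)(1-a')\ge1-a-a'$, shows that the affinity $1-\frac12\He^2(P'',P')$ is at least $1-\delta/2$.
\end{proof}

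\begin{lemma}\label{lem:shift}
{\rm(i)} Let $S_k$ be $\Bin(k,p)$ for all $k$, or $\Poi(k\nu)$ for all $k$. For integers $k\ge1$, $0\le c\le k/2$ and $c'\ge0$,
\[\He^2(S_k,S_{k-c}+c')\le C(c^2+c'^2)/k.\]
{\rm(ii)} For $\Lambda,\Lambda'>0$ and integers $|h|\le\Lambda/2$,
\[\He^2\big(\Poi(\Lambda)+h,\Poi(\Lambda')\big)\le C\Big(\frac{h^2}{\Lambda^2}+\frac{(\Lambda+h-\Lambda')^2}\Lambda\Big).\]
\end{lemma}

\begin{proof}
Recall that $\He^2$ is bounded by the $\chi^2$-divergence.

(i) In the Poisson case, the divergence of $S_k+1$ from $S_k$ is $1/(k\nu)$. In the binomial case, the divergences of $S_k$ and $S_k+1$ from $S_{k+1}$ are $p/((1-p)(k+1))$ and $(1-p)/(p(k+1))$. By the triangle inequality, $\He^2(S_k+i,S_k+i')\le C(i-i')^2/k$. Now write $S_k$ as $S_{k-c}$ plus an independent copy of $S_c$, and use the convexity of $\He^2$.

(ii) With $M:=\Lambda+1$, the divergence of $\Poi(\Lambda)+1$ from $\Poi(M)$ equals
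\[e^{1/M}(1-M^{-1}+M^{-2})-1\le CM^{-2}.\]
Apply this $|h|$ times, and then use $\He(\Poi(a),\Poi(a'))\le|\sqrt a-\sqrt{a'}|$.
\end{proof}

\begin{lemma}\label{lem:fisher}
Let $\Pi$ be a finite measure on $\mathbb Z^d$ and let $\bs O=\bs B+\sum_{\bs c}N_{\bs c}\bs c$. Assume that $\bs B\in\mathbb Z^d$ and the $N_{\bs c}\sim\Poi(\lambda\Pi(\bs c))$ are independent, and that the law of $\bs B$ does not involve $\lambda$. Put $\He_{\bs c}:=\He(\bs B,\bs B+\bs c)$ and $\sigma:=\sum_{\bs c}\Pi(\bs c)\He_{\bs c}$. Then the Fisher information about $\lambda$ in $\bs O$ is at most $(5\sigma+\sqrt{6\sigma/\lambda})^2$.
\end{lemma}

\begin{proof}
Let $f$ be the mass function of $\bs B$, and $\mathscr A_{\bs c}:=\{\bs z:f(\bs z-\bs c)>4f(\bs z)\}$. Define
\[q_{\bs c}:=\frac{f(\bs B-\bs c)}{f(\bs B)}\,1\{\bs B\notin\mathscr A_{\bs c}\},\qquad\chi_{\bs c}:=1\{\bs B+\bs c\in\mathscr A_{\bs c}\}.\]
On $\mathscr A_{\bs c}$, the quantity $(\sqrt{f(\bs z-\bs c)}-\sqrt{f(\bs z)})^2$ dominates both $f(\bs z)$ and $f(\bs z-\bs c)/4$. Also $(q-1)^2\le9(\sqrt q-1)^2$ for $0\le q\le4$. Hence
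\[\E(q_{\bs c}-1)^2\le9\He_{\bs c}^2,\qquad\E\chi_{\bs c}\le4\He_{\bs c}^2.\]
For bounded $\varphi$, we have $\partial_\lambda\E\varphi(\bs O)=\sum_{\bs c}\Pi(\bs c)\,\E[\varphi(\bs O+\bs c)-\varphi(\bs O)]$. We absorb the extra $\bs c$ into $\bs B$ when $\chi_{\bs c}=0$, and into $N_{\bs c}$ otherwise:
\[\E[\varphi(\bs O+\bs c)(1-\chi_{\bs c})]=\E[\varphi(\bs O)q_{\bs c}],\qquad\lambda\Pi(\bs c)\,\E[\varphi(\bs O+\bs c)\chi_{\bs c}]=\E[\varphi(\bs O)N_{\bs c}\chi_{\bs c}].\]
The score of $\bs O$ is therefore the conditional expectation, given $\bs O$, of
\[\sum_{\bs c}\Pi(\bs c)(q_{\bs c}-1+\chi_{\bs c})+\frac1\lambda\sum_{\bs c}\big(N_{\bs c}-\lambda\Pi(\bs c)\big)\chi_{\bs c}.\]
By Minkowski's inequality, the first term has $L^2$ norm at most $5\sigma$. The second has second moment at most $4\lambda^{-1}\sum_{\bs c}\Pi(\bs c)\He_{\bs c}^2\le6\sigma/\lambda$, because $\He_{\bs c}\le\sqrt2$.
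\end{proof}

\end{document}
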